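# Optimal Stochastic Bilevel Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the stochastic first-order oracle (SFO) complexity of nonconvex-strongly-convex bilevel optimization when the gradient noise has only a bounded central moment of order $p\in(1,2]$. Let $q=p/(p-1)$, and let the lower-level function have Lipschitz derivatives up to order $s+1$, so that $s=1$ is the standard setting. For small $\epsilon$, the number of SFO calls needed to find an $\epsilon$-stationary point is
$$\Theta\Big(\sigma_f^q\,(\kappa/\epsilon)^{q+2}+\kappa^{-1}\sigma_g^q\,(\kappa^2/\epsilon)^{(q+1)(1+1/s)}\Big),$$
where $\kappa$ is the condition number and $\sigma_f,\sigma_g$ are the noise levels. No logarithmic factors are hidden. The upper bound is attained by a single-loop normalized method, and the lower bound holds for all randomized algorithms. For $s=1$, this sharpens the guarantee of Liu and Luo and closes the polynomial gap between their upper and lower bounds. For $s\ge2$, the exponent of $\epsilon$ improves on known results even under bounded variance, where $\epsilon^{-4-2/s}$ becomes $\epsilon^{-4}+\epsilon^{-3-3/s}$.

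## 1 Introduction

We study the bilevel problem
$$\min_{x\in\mathbb R^{d_x}}\varphi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$
where $f=\mathbb E[F(\cdot\,;\xi)]$ and $g=\mathbb E[G(\cdot\,;\zeta)]$ are accessible only through stochastic gradients. The function $g$ is strongly convex in $y$, and $f$ need not be convex. Hyperparameter tuning, meta-learning and data reweighting lead to problems of this form.

The first complexity bounds for (1) used Hessian-vector products [9]. Penalty methods later removed this requirement and reached $\tilde O(\epsilon^{-6})$ SFO calls under bounded variance [14, 15, 6]. That setting is now well understood. Gu, Wu and Yang [10] showed that the exponent six is necessary, and Zhang et al. [23] identified the dependence on $\kappa$ up to logarithmic factors. With smoothness of order $s$ in the variable $y$, the rate improves to $\epsilon^{-4-2/s}$ [5], which is optimal for that class [19, 21].

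Gradient noise in practice is often better described by a bounded $p$-th moment with $p<2$ [24], and much less is known in this case. Write $q=p/(p-1)$ and $\sigma=\max\{\sigma_f,\sigma_g\}$. Let $\ell$ be the smoothness constant, $\Delta$ the initial gap, and $R_0$ the initial lower-level error. Liu and Luo [16, Theorem 3.1] proved that their nested-loop method N²SBA uses
$$\tilde O\left(\frac{\Delta\ell^{q+1}\kappa^{4q+3}\sigma^q}{\epsilon^{2q+2}}+\frac{\Delta\ell^3\kappa^6R_0}{\epsilon^4}\right)\tag{2}$$
SFO calls. Their lower bound $\Omega(\Delta\ell\kappa^{q+2}\sigma^q\epsilon^{-q-2})$ is smaller than the leading term by a factor $\kappa^{3q+1}(\ell/\epsilon)^q$. The decentralized method of [25] also allows heavy tails, but it requires smooth sample functions.

In this paper, we show that the complexity for small $\epsilon$ is $\Theta(N_f+N_g)$, where
$$N_f:=\frac{\Delta\ell\kappa^2}{\epsilon^2}\left(\frac{\kappa\sigma_f}{\epsilon}\right)^{q},\qquad N_g:=\frac{\Delta}{\ell\kappa}\left(\frac{\sigma_g}{\ell}\right)^{q}\left(\frac{\ell\kappa^2}{\epsilon}\right)^{(q+1)(1+1/s)}.\tag{3}$$
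Here $g$ has Lipschitz derivatives up to order $s+1$ jointly in $(x,y)$, and $f$ needs no higher-order smoothness. The upper bound is achieved by a method that we call transported normalized stochastic bilevel approximation (TNSBA). The result has three consequences.

- **A sharper bound under the assumptions of [16] ($s=1$).** The logarithmic factors in (2) disappear. The upper-level noise costs $\kappa^{q+2}\epsilon^{-q-2}$ in place of $\kappa^{4q+3}\epsilon^{-2q-2}$. The second term of (2) becomes $\Delta\ell\kappa^4\epsilon^{-2}$, plus a start-up cost independent of $\epsilon$.
- **A matching lower bound.** Neither term in (3) can be improved by more than a constant factor. In particular, the exponents in $\kappa^{\frac{7p-3}{p-1}}\epsilon^{-\frac{4p-2}{p-1}}$ are optimal for $s=1$ and every $p$.
- **Smaller exponents for every $s\ge2$.** For $p=2$, we obtain $\epsilon^{-9/2}$ when $s=2$ and $\epsilon^{-4}$ when $s\ge3$. To our knowledge, the best previous bound for these problems is $\epsilon^{-4-2/s}$. In general, the single-level rate $\epsilon^{-\frac{3p-2}{p-1}}$ is attainable exactly when $s\ge\frac{2p-1}{p-1}$.

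**Table 1.** Noise-dominated SFO complexity of problem (1), with $\ell=\Delta=1$.

| Reference | $p$ | Smoothness of $g$ | Complexity |
|---|---|---|---|
| [23] | $2$ | $s=1$ | $\tilde\Theta(\kappa^4\sigma_f^2\epsilon^{-4}+\kappa^{11}\sigma_g^2\epsilon^{-6})$ |
| [19, 21] | $2$ | order $s$ in $y$ | $\Theta(\epsilon^{-4-2/s})$ for fixed $\kappa,\sigma$ |
| [16] | $(1,2]$ | $s=1$ | $\tilde O(\kappa^{4q+3}\sigma^q\epsilon^{-2q-2})$ and $\Omega(\kappa^{q+2}\sigma^q\epsilon^{-q-2})$ |
| Theorems 3.1, 3.3 | $(1,2]$ | $s=1$ | $\Theta(\kappa^{q+2}\sigma_f^q\epsilon^{-q-2}+\kappa^{4q+3}\sigma_g^q\epsilon^{-2q-2})$ |
| Theorems 3.1, 3.3 | $(1,2]$ | order $s$ in $(x,y)$ | $\Theta\big(\kappa^{q+2}\sigma_f^q\epsilon^{-q-2}+\kappa^{-1}\sigma_g^q(\kappa^2/\epsilon)^{(q+1)(1+1/s)}\big)$ |

**Paper Organization.** Section 2 states the assumptions. Section 3 presents the method, its guarantees and the lower bound, and Section 4 lists open questions. Appendices A–C contain the proofs. Appendix D describes the relation to the closest work and the ideas we take from it.

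## 2 Preliminaries

Fix an integer $s\ge1$. Vectors carry the Euclidean norm, and derivatives carry the induced operator norm.

**Assumption 2.1.** For some $\ell\ge\mu>0$, $\Delta>0$ and $R_0\ge0$:

(a) $f$ is twice continuously differentiable, $\|\nabla_yf\|\le\ell$, and $\nabla f$ is $\ell$-Lipschitz;

(b) $g$ is $\mu$-strongly convex in $y$, and $D^jg$ is $\ell$-Lipschitz in $(x,y)$ for $j=1,\dots,s+1$;

(c) the given initial pair $(x_0,\bar y)$ satisfies $\varphi(x_0)-\inf\varphi\le\Delta$ and $\|\bar y-y^*(x_0)\|\le R_0$.

The condition number is $\kappa:=\ell/\mu$.

**Assumption 2.2.** The stochastic gradients $\nabla F$ and $\nabla G$ are unbiased. For some $p\in(1,2]$ and $\sigma_f,\sigma_g>0$, at every point,
$$\mathbb E\|\nabla F-\nabla f\|^p\le\sigma_f^p,\qquad \mathbb E\|\nabla G-\nabla g\|^p\le\sigma_g^p .$$

For $s=1$, these are the assumptions of [16]. Our goal is a point $\hat x$ with $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$.

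**Proposition 2.1** ([9, Lemma 2.2]). *Under Assumption 2.1, $y^*$ is $\kappa$-Lipschitz and $\nabla\varphi$ is $O(\ell\kappa^3)$-Lipschitz. With all derivatives evaluated at $(x,y^*(x))$,*
$$\nabla\varphi(x)=\nabla_xf-\kappa\,\nabla^2_{xy}g\;v^*(x),\qquad v^*(x):=\kappa^{-1}(\nabla^2_{yy}g)^{-1}\nabla_yf .$$

The factor $\kappa^{-1}$ ensures that $\|v^*(x)\|\le1$.

Dividing $f$ and $g$ by $\ell$ divides $\mu,\Delta,\sigma_f,\sigma_g,\epsilon$ by $\ell$ and leaves $\kappa$, $N_f$ and $N_g$ unchanged. **We therefore take $\ell=1$ and $\mu=1/\kappa$ in the algorithm, the lemmas and the proofs.** The theorems are stated for general $\ell$. The constants $C,c$, and those hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $p$ and $s$.

We write $\operatorname{dir}(a)=a/\|a\|$, with $\operatorname{dir}(0)=0$. The two blocks of $a\in\mathbb R^{d_x+d_y}$ are $[a]_x$ and $[a]_y$. Finally, $\operatorname{med}(a_1,\dots,a_J)$ is a point $a_i$ that minimizes the radius of the smallest closed ball centered at $a_i$ containing more than half of the $J$ points [18].

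## 3 Transported Normalized Stochastic Bilevel Approximation

We first describe the method. We then give its guarantees in expectation and with high probability, followed by the lower bound.

### 3.1 The Algorithm Design

The method maintains $y_t\approx y^*(x_t)$ and $v_t\approx v^*(x_t)$, as in [8]. It replaces Hessian-vector products by finite differences of gradients, as in [22, 19, 21]. A difference formula with spacing $r$ has bias $O(r^s)$, and it needs the gradients of $g$ to accuracy $r^{s+1}$. One such gradient costs about $(\sigma_g/r^{s+1})^q$ samples.

We pay this price once each time the iterates travel a distance $r$. To do so, we normalize all three updates, so that the difference nodes move at a known speed. We then carry each gradient estimate along the path of its node by extrapolated momentum. This estimator was developed for single-level problems in [2, 7, 11, 12].

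**The tracker.** Let $\Gamma$ be a vector field with an unbiased oracle whose $p$-th central moment is at most $\sigma^p$. Let $u_0,u_1,\dots$ be a path with steps of length at most $\nu$. Given a degree $k\ge0$ and a radius $\rho\ge\nu$, let $L_0,\dots,L_k$ be the Lagrange basis for the nodes $0,\dots,k$, and put
$$\beta=\frac\nu\rho,\qquad n=\Big(\frac{\sigma}{\rho^{k+1}}\Big)^q,\qquad c_i=\frac{L_i(0)-(1-\beta)L_i(-\beta)}{\beta}.$$
Let $m_0$ be the average of $\lceil n\rceil$ samples at $u_0$. For $t\ge1$, set
$$m_t=(1-\beta)m_{t-1}+\beta\sum_{i=0}^kc_i\,\hat\Gamma\Big(u_t+\frac i\beta(u_t-u_{t-1})\Big),\tag{4}$$
where each $\hat\Gamma$ averages $\lceil\beta n\rceil$ fresh samples. For $k=0$, this is ordinary momentum.

A *$(k,\rho)$-tracker* runs $J$ copies of (4) with independent samples and reports their $\operatorname{med}$. The guarantee in expectation uses $J=1$.

**Parameters.** We set
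$$r=\Big(\frac{\epsilon}{\kappa^2}\Big)^{1/s},\quad \nu=\frac{\epsilon}{\kappa^3},\quad \eta_x=\frac{\epsilon}{73s\kappa^4},\quad \eta_y=8\kappa\eta_x,\quad \eta_v=64\kappa^2\eta_x,\quad T=\Big\lceil\frac{\Delta}{\epsilon\eta_x}\Big\rceil.\tag{5}$$

**Algorithm 1 (TNSBA).**

1. Compute $y_0$ and $v_0$ by the warm start of Lemma 3.3.
2. For $t=0,\dots,T-1$:
   - Set $u_t^j=(x_t,\,y_t+jrv_t)$ for $j=0,\dots,s$.
   - Obtain $m_t^f$ from a $(0,\epsilon/\kappa)$-tracker of $\nabla f$ along $(u_t^0)_t$.
   - For each $j$, obtain $m_t^j$ from an $(s,r)$-tracker of $\nabla g$ along $(u_t^j)_t$.
   - Using the Lagrange basis for the nodes $0,\dots,s$, set $d_t=m_t^f-\frac\kappa r\sum_{j=0}^sL_j'(0)\,m_t^j$.
   - Set $x_{t+1}=x_t-\eta_x\operatorname{dir}([d_t]_x)$ and $y_{t+1}=y_t-\eta_y\operatorname{dir}([m_t^0]_y)$.
   - If $\|v_t\|\le2$, set $v_{t+1}=v_t+\eta_v\operatorname{dir}([d_t]_y)$. Otherwise set $v_{t+1}=v_t-\eta_v\operatorname{dir}(v_t)$.
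3. Return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

### 3.2 Convergence Analysis

The first lemma bounds the error of a tracker along an adaptively chosen path.

**Lemma 3.1.** *Suppose that $D^k\Gamma$ is $1$-Lipschitz, that $\|u_t-u_{t-1}\|\le\nu\le\rho$, and that $u_t$ is determined before the samples of step $t$ are drawn. Let $\varepsilon_t$ be the distance from the output of a $(k,\rho)$-tracker to $\Gamma(u_t)$, where $k\le s$. If $J=1$, then $\mathbb E\varepsilon_t\le C\rho^{k+1}$. For every $J$, we have $\mathbb P(\varepsilon_t>C\rho^{k+1})\le2^{-J}$.*

The second lemma is deterministic. It uses the scaled errors
$$\mathcal E_t=\frac{\|m_t^f-\nabla f(u_t^0)\|}{\epsilon/\kappa}+\sum_{j=0}^s\frac{\|m_t^j-\nabla g(u_t^j)\|}{r^{s+1}},\qquad \mathcal I=\frac{\kappa^2\|y_0-y^*(x_0)\|^2+\|v_0-v^*(x_0)\|^2}{\Delta}.$$

**Lemma 3.2.** *Let Assumption 2.1 hold, and let $\epsilon\le\min\{1,\kappa^{2-s}\}$ and $\|v_0\|\le1$. On every run of Algorithm 1, we have $\|u^j_{t+1}-u^j_t\|\le\nu$ for all $t,j$, and*
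$$\frac1T\sum_{t<T}\|\nabla\varphi(x_t)\|\le C\epsilon\,\Xi,\qquad\text{where}\quad \Xi:=1+\mathcal I+\frac1T\sum_{t<T}\mathcal E_t .$$

The third lemma controls $\mathcal I$ at a cost independent of $\epsilon$. With $\bar\Delta=\min\{\Delta,\ell\}$, define
$$N_0:=\kappa\left(1+\Big(\frac{\sigma_f+\kappa^2\sigma_g}{\bar\Delta}\Big)^q\right)\log\frac{\kappa\ell(2+R_0)}{\bar\Delta}.$$

**Lemma 3.3.** *Under Assumptions 2.1 and 2.2, one can compute $y_0$ and $v_0$ with $\|v_0\|\le1$ in $O(JN_0)$ SFO calls so that $\mathbb E\,\mathcal I\le C$ if $J=1$, and $\mathbb P(\mathcal I>C)\le2^{1-J}$ if $J\ge3$.*

Together, these lemmas give our main upper bound.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\epsilon\le\min\{\ell,\ell\kappa^{2-s},\kappa\Delta\}$. Run Algorithm 1 with $J=1$ and with $c\epsilon$ in place of $\epsilon$. Then $\mathbb E\|\nabla\varphi(\hat x)\|\le\epsilon$, and the number of SFO calls is*
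$$O\left(N_f+N_g+\frac{\Delta\ell\kappa^4}{\epsilon^2}+N_0\right).\tag{6}$$

For $s=1$ and in the notation of [16], the first two terms are
$$\frac{\Delta\ell\,\kappa^{\frac{3p-2}{p-1}}\sigma_f^{\frac p{p-1}}}{\epsilon^{\frac{3p-2}{p-1}}}+\frac{\Delta\ell^{\frac{2p-1}{p-1}}\kappa^{\frac{7p-3}{p-1}}\sigma_g^{\frac p{p-1}}}{\epsilon^{\frac{4p-2}{p-1}}}.$$

A high-probability guarantee costs one logarithmic factor.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\delta\in(0,1)$ and take $J=\lceil\log_2(((s+2)T+2)/\delta)\rceil$. Then $\frac1T\sum_{t<T}\|\nabla\varphi(x_t)\|\le\epsilon$ with probability at least $1-\delta$. The number of SFO calls is at most $J$ times the bound (6).*

### 3.3 The Lower Complexity Bound

**Definition 3.1.** A *randomized first-order algorithm with budget $N$* works in rounds. In each round, it chooses finitely many points as a measurable function of a random seed and the earlier responses. A fresh sample $(\xi,\zeta)$ is then drawn, and the algorithm receives $\nabla F(\cdot\,;\xi)$ and $\nabla G(\cdot\,;\zeta)$ at those points. After querying at most $N$ points in total, it outputs an arbitrary point $\hat x$.

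This model lets several points share one sample, as they do in N²SBA.

**Theorem 3.3.** *For every $p\in(1,2]$ and $s\ge1$, there are $c,c'>0$ with the following property. Let $\kappa\ge6$ and $0<\epsilon\le c\min\{\mu,\Delta,\sqrt{\ell^3/\Delta}\}$. For every randomized first-order algorithm with budget $N\le c'(N_f+N_g)$, there is a finite-dimensional instance satisfying Assumptions 2.1 and 2.2, with $\bar y=y^*(x_0)$, on which*
$$\mathbb E\|\nabla\varphi(\hat x)\|\ge2\epsilon .$$

The last two terms of (6) are $o(N_f+N_g)$ as $\epsilon\to0$. Hence, for $\kappa\ge6$ and all sufficiently small $\epsilon$, the complexity is $\Theta(N_f+N_g)$, with constants that depend only on $p$ and $s$.

The term $N_f$ is the lower bound of [16, Theorem 3.3], which our construction also recovers. The new term is $N_g$. Its proof is most delicate for $s=1$. In that case the hard function has too much curvature to be placed in $f$, and too large a range to be inserted into $g$ at a single scale. We build it on a binary tree so that it splits into bounded pieces at geometrically growing scales. The fine pieces go into $g$ and the coarse pieces go into $f$. The noise hides only the finest piece.

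## 4 Conclusion and Future Work

We have determined the noise-dominated complexity of problem (1) up to constant factors, for every moment order $p\in(1,2]$ and every order $s$ of joint smoothness.

We make no optimality claim for the remaining terms of (6). For $s=1$, the optimal noise-free term is $\kappa^{7/2}\epsilon^{-2}$ up to logarithms [4, 23], whereas ours is $\kappa^4\epsilon^{-2}$. It would be useful to combine the trackers with acceleration. Other open questions are the complexity at coarse accuracy, the growth of the constants with $s$, and adaptation to an unknown $p$. We have not tested the method numerically.

## Appendix A. Supporting Lemmas

**Lemma A.1** (see [13, Lemma 7]). *For all $a,b$, we have $\langle a,\operatorname{dir}(b)\rangle\ge\|a\|-2\|a-b\|$.*

*Proof.* The left side is at least $\|b\|-\|a-b\|$, and $\|b\|\ge\|a\|-\|a-b\|$. ∎

**Lemma A.2.** *If $a$ is $\mathcal F$-measurable and $\mathbb E[b\mid\mathcal F]=0$, then*
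$$\mathbb E[\|a+b\|^p\mid\mathcal F]\le\|a\|^p+2\,\mathbb E[\|b\|^p\mid\mathcal F].$$
*In particular, martingale differences satisfy $\mathbb E\|\sum_ib_i\|^p\le2\sum_i\mathbb E\|b_i\|^p$.*

*Proof.* The gradient of $\|\cdot\|^p$ is $(p-1)$-Hölder with constant $p\,2^{2-p}$ [20]. Integrating along a segment gives $\|a+b\|^p\le\|a\|^p+p\|a\|^{p-1}\langle\operatorname{dir}(a),b\rangle+2\|b\|^p$. Now take conditional expectations. ∎

**Lemma A.3** ([18]). *If more than half of $a_1,\dots,a_J$ lie within distance $\rho$ of $a$, then $\|\operatorname{med}(a_1,\dots,a_J)-a\|\le3\rho$.*

*Proof.* The ball of radius $2\rho$ around any of these points contains a majority. So the selected ball has radius at most $2\rho$. Since it contains a majority, it contains a point within $\rho$ of $a$. ∎

The next lemma shows that normalized steps follow a moving minimizer.

**Lemma A.4.** *Let $\phi_t$ be $\mu$-strongly convex and $1$-smooth, with minimizer $z_t^*$. Let $z_{t+1}=z_t-\eta a_t$ with $\|a_t\|\le1$, and put $D_t=\|z_t-z_t^*\|$. Suppose that:*

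- *$\|\nabla\phi_{t+1}-\nabla\phi_t\|\le\mu\eta/8$ on a convex set containing all $z_t$ and $z_t^*$;*
- *$\langle\nabla\phi_t(z_t),a_t\rangle\ge\mu D_t/4-2\varepsilon_t$.*

*Then*
$$\frac1T\sum_{t<T}D_t\le8\kappa\Big(\frac{D_0^2}{2\eta T}+\eta+\frac2T\sum_{t<T}\varepsilon_t\Big).$$

*Proof.* Strong convexity gives $\|z^*_{t+1}-z_t^*\|\le\eta/8$, so $D_{t+1}\le D_t+9\eta/8$. Let $V_t=\phi_t(z_t)-\phi_t(z_t^*)$. Since $\phi_{t+1}-\phi_t$ is $(\mu\eta/8)$-Lipschitz on the convex set,
$$\begin{aligned}V_{t+1}&\le\phi_t(z_{t+1})-\phi_t(z^*_{t+1})+\frac{\mu\eta}8D_{t+1}\\&\le V_t-\eta\Big(\frac{\mu D_t}4-2\varepsilon_t\Big)+\frac{\eta^2}2+\frac{\mu\eta}8\Big(D_t+\frac{9\eta}8\Big).\end{aligned}$$
Thus $\mu\eta D_t/8\le V_t-V_{t+1}+2\eta\varepsilon_t+\eta^2$. Sum over $t$, and use $V_0\le D_0^2/2$ and $V_T\ge0$. ∎

## Appendix B. Proofs for the Upper Bounds

### B.1 The Proof of Lemma 3.1

Consider one copy of (4). Since $c_i=(L_i(0)-L_i(-\beta))/\beta+L_i(-\beta)$ and $\beta\le1$, we have $|c_i|\le C$. By Lagrange interpolation, every polynomial $P$ of degree at most $k$ satisfies
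$$\beta\sum_ic_iP(i)+(1-\beta)P(-\beta)-P(0)=0.\tag{7}$$

Let $\phi(\tau)=\Gamma(u_t+\tau(u_t-u_{t-1})/\beta)$, so that $\phi(0)=\Gamma(u_t)$ and $\phi(-\beta)=\Gamma(u_{t-1})$. The direction $(u_t-u_{t-1})/\beta$ has norm at most $\rho$. Hence $\phi$ differs from its degree-$k$ Taylor polynomial at $0$ by at most $(|\tau|\rho)^{k+1}$. By (7), the vector
$$b_t:=\beta\sum_ic_i\phi(i)+(1-\beta)\phi(-\beta)-\phi(0)$$
has norm at most $C\beta\rho^{k+1}$.

Let $Z_0=m_0-\Gamma(u_0)$. For $t\ge1$, let $Z_t$ be the sampling error of the second term in (4), including its factor $\beta$. Then
$$m_t-\Gamma(u_t)=(1-\beta)\big(m_{t-1}-\Gamma(u_{t-1})\big)+b_t+Z_t .$$
Fix $t$, and put $M_\tau=\sum_{i\le\tau}(1-\beta)^{t-i}Z_i$. Unrolling the recursion gives
$$\|m_t-\Gamma(u_t)\|\le C\rho^{k+1}+\|M_t\|.\tag{8}$$

The $Z_i$ are martingale differences. By Lemma A.2, the conditional $p$-th moment of $Z_0$ is at most $2\sigma^pn^{1-p}=2\rho^{(k+1)p}$. For $i\ge1$, that of $Z_i$ is at most $C\beta^p\sigma^p(\beta n)^{1-p}=C\beta\rho^{(k+1)p}$. So the increments of $M$ have conditional $p$-th moments bounded by deterministic numbers $w_i$ with
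$$V:=2\sum_{i\le t}w_i\le C\rho^{(k+1)p}.$$
Lemma A.2 gives $\mathbb E\|M_t\|^p\le V$. Together with (8), this proves the first claim.

For the second claim, note that the copies are dependent because they share the path. For copy $j$, the process $\|M^{(j)}_\tau\|^p+2\sum_{\tau<i\le t}w_i$ is a nonnegative supermartingale by Lemma A.2, and it starts from $V$ at $\tau=-1$. At each step, the samples of different copies are independent given the past. Therefore the product of these processes over any set $S$ of copies is again a supermartingale, and
$$\mathbb E\prod_{j\in S}\|M_t^{(j)}\|^p\le V^{|S|}.$$
Apply Markov's inequality and a union bound over the sets of size $\lceil J/2\rceil$. The probability that at least half of the copies have $\|M_t^{(j)}\|^p>16V$ is at most $2^J16^{-J/2}=2^{-J}$. Lemma A.3 and (8) complete the proof. ∎

### B.2 The Proof of Lemma 3.2

The condition on $\epsilon$ gives $r\le1/\kappa$ and $\eta_v\le1$. The update rule then keeps $\|v_t\|\le3$. Each node moves by at most
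$$\eta_x+\eta_y+sr\eta_v\le(9+64s)\kappa\eta_x\le\nu .$$
Below, $\operatorname{avg}$ denotes the average over $t<T$, and $u_t^*=(x_t,y^*(x_t))$. We repeatedly use $\eta_xT\ge\Delta/\epsilon$.

*Step 1: the variable $y$.* Apply Lemma A.4 to $\phi_t=g(x_t,\cdot)$. Its gradient changes by at most $\eta_x=\mu\eta_y/8$ per step. By Lemma A.1 and strong convexity, the second hypothesis holds with $\varepsilon_t=r^{s+1}\mathcal E_t\le\epsilon\kappa^{-3}\mathcal E_t$. Also $D_0^2\le\Delta\mathcal I/\kappa^2$, $\eta_yT\ge\kappa\Delta/\epsilon$ and $\eta_y\le\epsilon/\kappa^3$. Hence
$$\operatorname{avg}\|y_t-y^*(x_t)\|\le C\epsilon\,\Xi/\kappa^2.\tag{9}$$

*Step 2: the direction $d_t$.* Every polynomial $P$ of degree at most $s$ satisfies $\sum_jL_j'(0)P(j)=P'(0)$. A Taylor expansion of $\tau\mapsto\nabla g(x_t,y_t+\tau rv_t)$ therefore gives
$$\Big\|\frac1r\sum_jL_j'(0)\nabla g(u_t^j)-\nabla^2g(u_t^0)\,(0,v_t)\Big\|\le Cr^s .$$
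Define $\bar d_t=\nabla f(u_t^*)-\kappa\nabla^2g(u_t^*)(0,v_t)$. Since $\kappa r^s=\epsilon/\kappa$,
$$\|d_t-\bar d_t\|\le C\frac\epsilon\kappa(1+\mathcal E_t)+(1+3\kappa)\|y_t-y^*(x_t)\|.$$
With (9), this yields
$$\operatorname{avg}\|d_t-\bar d_t\|\le C\epsilon\,\Xi/\kappa.\tag{10}$$

*Step 3: the variable $v$.* Apply Lemma A.4 on the ball of radius $3$ to
$$\phi_t(v)=\tfrac12v^\top\nabla^2_{yy}g(u_t^*)\,v-\mu\langle\nabla_yf(u_t^*),v\rangle .$$
Its minimizer is $v^*(x_t)$, and $\nabla\phi_t(v_t)=-\mu[\bar d_t]_y$. Since $\|u^*_{t+1}-u_t^*\|\le2\kappa\eta_x$, the gradient changes on the ball by at most $8\kappa\eta_x=\mu\eta_v/8$.

The second hypothesis holds with $\varepsilon_t=\mu\|d_t-\bar d_t\|$. When $\|v_t\|\le2$, this follows from Lemma A.1. When $\|v_t\|>2$, we use $D_t\le4$ to get
$$\langle\nabla\phi_t(v_t),\operatorname{dir}(v_t)\rangle\ge\mu(\|v_t\|-1)\ge\mu\ge\mu D_t/4 .$$
Finally, $D_0^2\le\Delta\mathcal I$, $\eta_vT\ge\kappa^2\Delta/\epsilon$ and $\eta_v\le\epsilon/\kappa^2$. By (10),
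$$\operatorname{avg}\|v_t-v^*(x_t)\|\le C\epsilon\,\Xi/\kappa.\tag{11}$$

*Step 4: the variable $x$.* Proposition 2.1 gives $\|[\bar d_t]_x-\nabla\varphi(x_t)\|\le\kappa\|v_t-v^*(x_t)\|$. By (10) and (11), $\operatorname{avg}\|[d_t]_x-\nabla\varphi(x_t)\|\le C\epsilon\,\Xi$. Smoothness of $\varphi$ and Lemma A.1 give
$$\varphi(x_{t+1})\le\varphi(x_t)-\eta_x\|\nabla\varphi(x_t)\|+2\eta_x\|[d_t]_x-\nabla\varphi(x_t)\|+C\kappa^3\eta_x^2 .$$
Sum over $t$ and divide by $\eta_xT$. ∎

### B.3 The Proof of Lemma 3.3

In this proof, $x=x_0$ is fixed. Put $\alpha=\sqrt{\bar\Delta}/(2\kappa^2)$ and $\vartheta=\bar\Delta/\kappa$. Let $y^\alpha$ minimize $g+\alpha f$. Both $g$ and $g+\alpha f$ are $(\mu/2)$-strongly convex and $2$-smooth in $y$.

Since $\|\nabla_yg(y^\alpha)\|\le\alpha$, we have $\|y^\alpha-y^*\|\le\alpha\kappa$. Expanding the optimality condition of $y^\alpha$ around $y^*$ gives
$$\|\nabla^2_{yy}g(y^*)(y^\alpha-y^*)+\alpha\nabla_yf(y^*)\|\le2\alpha^2\kappa^2.$$
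It follows that
$$\Big\|\frac{y^*-y^\alpha}{\alpha\kappa}-v^*\Big\|\le2\alpha\kappa^2=\sqrt{\bar\Delta}.\tag{12}$$

For each of the two objectives, run minibatch SGD from $\bar y$ with stepsize $1/2$ and batch size $\lceil(\kappa(\sigma_g+\alpha\sigma_f)/\vartheta)^q\rceil$. An exact gradient step contracts distances by the factor $1-1/(4\kappa)$. By Lemma A.2, the noise adds at most $\vartheta/\kappa$ to the expected distance in each step. After $\lceil4\kappa\log((2+R_0)/\vartheta)\rceil$ steps, the expected distance to the minimizer is at most $5\vartheta$. One run costs $O(N_0)$ calls.

Make $\max\{3,J\}$ independent runs for each objective, and apply $\operatorname{med}$ to their outputs. Call the results $Y$ (for $g$) and $Y'$ (for $g+\alpha f$). Set $y_0=Y$, and let $v_0$ be the projection of $(Y-Y')/(\alpha\kappa)$ onto the unit ball. By (12) and $\vartheta/(\alpha\kappa)=2\sqrt{\bar\Delta}$,
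$$\mathcal I\le C\Big(1+\frac{\|Y-y^*\|^2+\|Y'-y^\alpha\|^2}{\vartheta^2}\Big).$$

Suppose that $J=1$, and let $D_1,D_2,D_3$ be the errors of the three runs for one objective. By Lemma A.3, the selected point has error at most three times their median. Its squared error is thus at most $9(D_1D_2+D_1D_3+D_2D_3)$. By independence, this has expectation at most $27(5\vartheta)^2$, so $\mathbb E\,\mathcal I\le C$.

Suppose that $J\ge3$. Each run has error above $80\vartheta$ with probability at most $1/16$. So at least half of the runs do so with probability at most $2^{-J}$. Lemma A.3 and a union bound over the two objectives finish the proof. ∎

### B.4 The Proofs of Theorems 3.1 and 3.2

Both tracker radii lie in $[\nu,1]$, because $r\ge r^s=\epsilon/\kappa^2$. By Lemma 3.2, the paths have steps of length at most $\nu$. So Lemma 3.1 applies to all $s+2$ trackers.

If $J=1$, Lemmas 3.1 and 3.3 give $\mathbb E\,\Xi\le C$. For $J$ as in Theorem 3.2, a union bound gives $\Xi\le C$ with probability at least $1-((s+2)T+2)2^{-J}\ge1-\delta$. Lemma 3.2 then yields both guarantees with $C\epsilon$ in place of $\epsilon$. Running the method with $c\epsilon$ removes the constant.

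It remains to count the calls. One copy of a $(k,\rho)$-tracker uses at most $1+n+(k+1)T(1+\beta n)$ of them. Since $\epsilon\le\kappa\Delta$, we have $T=O(\Delta\kappa^4/\epsilon^2)$ and $1\le T\beta=O(\kappa\Delta/(\epsilon\rho))$. The cost of one copy is therefore
$$O\Big(T+\frac{\kappa\Delta}{\epsilon\rho}\Big(\frac{\sigma}{\rho^{k+1}}\Big)^q\Big).$$
The second term equals $N_f$ for $(k,\rho,\sigma)=(0,\epsilon/\kappa,\sigma_f)$. It equals $N_g$ for $(k,\rho,\sigma)=(s,r,\sigma_g)$. Adding the warm start gives (6). ∎

## Appendix C. Proof of the Lower Bound

### C.1 A Hard Function on a Binary Tree

Take a complete binary tree with $2^h$ leaves. A node $\omega$ has height $k(\omega)\in\{0,\dots,h\}$, where leaves have height $0$. An internal node has a left child $\omega0$ and a right child $\omega1$. Define
$$\lambda_k=2^{3k/4},\qquad M_0=5,\qquad M_k=2M_{k-1}+15\lambda_k .$$
Since $\sum_{j\ge1}2^{-j/4}<16/3$, we have $M_k+5\lambda_k\le90\cdot2^k$.

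Fix the following smooth functions on $\mathbb R$, each with compactly supported derivative.

- $\chi_-$ is nonincreasing, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$.
- $\chi_+(t)=\chi_-(5-t)$. It vanishes on $(-\infty,3]$ and equals $1$ on $[4,\infty)$.
- $\Psi$ is nondecreasing with values in $[0,5]$, vanishes on $(-\infty,1/2]$, and has $\Psi'\ge1$ on $[1,4]$.

Attach a real variable $t_\omega$ to each node. For a node of height $k$, define recursively
$$R_\omega=\lambda_k\Psi(t_\omega)+(1-\chi_-(t_\omega))M_k+\chi_-(t_\omega)\,Q_\omega .$$
Here $Q_\omega=\Psi(t_\omega+2)$ for a leaf, and otherwise
$$Q_\omega=R_{\omega0}+\chi_+(t_{\omega0})R_{\omega1}+\lambda_k\,\chi_+(t_{\omega0})\chi_+(t_{\omega1})\Psi(t_\omega+2).$$
Let $R=R_{\rm root}$. By induction on the height, $0\le Q_\omega\le M_k$ and $0\le R_\omega\le M_k+5\lambda_k$. The same induction shows that both are nondecreasing in every variable, because $R_\omega=\lambda_k\Psi(t_\omega)+M_k-\chi_-(t_\omega)(M_k-Q_\omega)$.

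Unrolling the recursion gives $R=\sum_\omega\pi_\omega K_\omega$, where
$$\pi_{\rm root}=1,\qquad \pi_{\omega0}=\pi_\omega\chi_-(t_\omega),\qquad \pi_{\omega1}=\pi_{\omega0}\,\chi_+(t_{\omega0}),$$
$$K_\omega=\lambda_k\Psi(t_\omega)+(1-\chi_-(t_\omega))M_k+\lambda_k\chi_-(t_\omega)\chi_+(t_{\omega0})\chi_+(t_{\omega1})\Psi(t_\omega+2).$$
For a leaf, the two factors $\chi_+$ in $K_\omega$ are omitted.

We now embed the variables in a Euclidean space. Let $z$ consist of blocks $z_{k,i}\in\mathbb R^d$, with $0\le k\le h$ and $i\in\{0,1\}$. A node of height $k$ belongs to block $(k,1)$ if it is a right child, and to block $(k,0)$ otherwise. Choose arbitrary unit vectors $e_\omega\in\mathbb R^d$; they need not be orthogonal. For $\omega$ in block $(k,i)$, set
$$t_\omega(z)=20\,\langle e_\omega,\varrho(z_{k,i}/\lambda_k)\rangle,\qquad \varrho(v)=\frac{v}{\sqrt{1+\|v\|^2}}.$$
For every integer $m\ge0$, define
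$$P_m(z)=\sum_{k,i}\sqrt{\lambda_{\max\{k,m\}}^2+\|z_{k,i}\|^2},\qquad A_m=P_m-\sum_{k(\omega)\ge m}\pi_\omega K_\omega,\qquad H_m=A_m-A_{m+1}.$$
The hard function is $H:=A_0=P_0-R$. For every $m$, it splits as $H=\sum_{k<m}H_k+A_m$.

**Lemma C.1.** *We have $H(0)-\inf H\le90\cdot2^h$. For $0\le j\le s+2$ and all $k,m\ge0$,*
$$\|D^jH_k\|\le C\,2^k\lambda_k^{-j},\qquad \|\nabla A_m\|\le C\,2^{h/4},\qquad \|\nabla^2A_m\|\le C\,2^{-m/2}.$$

*Proof.* The first claim holds because $P_0$ is minimized at $0$ and $0\le R\le90\cdot2^h$.

On any line, $\sqrt{1+\|v\|^2}$ has the form $\sqrt{b^2+\tau^2}$ with $b\ge1$. By polarization, its derivatives of each positive order are bounded independently of $d$. Its gradient is $\varrho$, so $\|D^jt_\omega\|\le C\lambda_{k(\omega)}^{-j}$.

Let $\omega$ have height $k$. Then $\pi_\omega$ is a product of $[0,1]$-valued factors, with at most two from each height $k'\ge k$. The Leibniz rule gives
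$$\|D^j\pi_\omega\|\le\Big(C\sum_{k'\ge k}\lambda_{k'}^{-1}\Big)^j\le C\lambda_k^{-j}.$$
Also $\|D^jK_\omega\|\le C2^k\lambda_k^{-j}$.

Call a node *live* at $z$ if $\pi_\omega$ does not vanish identically near $z$. **Two distinct live nodes of equal height are siblings.** Otherwise, let $\omega'$ be the left child of their lowest common ancestor. One of the two weights contains $\chi_-(t_{\omega'})$, and the other contains $\chi_+(t_{\omega'})$. Liveness would force both $t_{\omega'}\le2$ and $t_{\omega'}\ge3$. It follows that
$$\Big\|D^j\sum_{k(\omega)=k}\pi_\omega K_\omega\Big\|\le C2^k\lambda_k^{-j}.\tag{13}$$

The difference $P_k-P_{k+1}$ has at most $2(k+1)$ nonzero summands. Each has $j$-th derivative of norm at most $C\lambda_k^{1-j}$, including for $j=0$. Since $(k+1)\lambda_k\le C2^k$, the bound on $H_k$ follows.

Finally, $\|\nabla P_m\|\le\sqrt{2h+2}$, and $\nabla^2P_m$ is block diagonal with norm at most $1/\lambda_m$. Summing (13) over $m\le k\le h$ gives the bounds on $A_m$. ∎

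**Lemma C.2.** *If $t_{\rm root}(z)<4$, then $\|\nabla H(z)\|\ge1/20$.*

*Proof.* We walk down from the root, maintaining $\pi_\omega=1$ and $t_\omega<4$. At an internal node with $t_\omega<1$, move to $\omega0$ if $t_{\omega0}<4$, and otherwise move to $\omega1$ if $t_{\omega1}<4$. In all other cases, stop.

Let $\omega$ be the final node, and let $(k,i)$ be its block. Outside $R_\omega$, the variable $t_\omega$ enters $R$ only through $\chi_+(t_\omega)$, with a nonnegative coefficient. Since $\pi_\omega=1$, this gives $\partial R/\partial t_\omega\ge\partial R_\omega/\partial t_\omega\ge0$.

If $1\le t_\omega<4$, the last derivative is at least $\lambda_k\Psi'(t_\omega)$. If $-1\le t_\omega<1$, then $\omega$ is a leaf or both of its children have $t\ge4$, so the derivative is at least $\lambda_k\Psi'(t_\omega+2)$. Therefore
$$\Lambda:=\frac{20}{\lambda_k}\frac{\partial R}{\partial t_\omega}\ge0,\qquad\text{and}\qquad \Lambda\ge20\ \text{ whenever }t_\omega\ge-1 .$$

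Any other node $\omega'$ in the same block has a different parent $\bar\omega$. The variable $t_{\omega'}$ occurs only inside $Q_{\bar\omega}$, whose coefficient in $R$ is $\pi_{\bar\omega0}$. This coefficient is zero, because $\omega$ is live and is not a child of $\bar\omega$. Hence $\partial R/\partial t_{\omega'}=0$.

Write $\varrho=\varrho(z_{k,i}/\lambda_k)$, $\varsigma=\sqrt{1-\|\varrho\|^2}$ and $\tau=\langle e_\omega,\varrho\rangle=t_\omega/20$. The Jacobian of the map $\varrho$ at this point is $\varsigma(I-\varrho\varrho^\top)$. So the gradient of $H$ in block $(k,i)$ is $X=\varrho-\Lambda\varsigma(e_\omega-\tau\varrho)$, and
$$\langle X,\varrho\rangle=\|\varrho\|^2-\Lambda\varsigma^3\tau,\qquad \langle X,e_\omega\rangle=\tau-\Lambda\varsigma(1-\tau^2).$$
There are three cases.

- If $t_\omega<-1$, the first identity gives $\|X\|\ge\|\varrho\|\ge|\tau|\ge1/20$.
- If $t_\omega\ge-1$ and $\Lambda\varsigma\ge1$, then $|\tau|\le1/5$. The second identity gives $\|X\|\ge24/25-1/5$.
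- If $t_\omega\ge-1$ and $\Lambda\varsigma<1$, then $\varsigma<1/20$. The first identity gives $\|X\|\ge1-2\varsigma^2>1/2$. ∎

List the nodes in post-order: the left subtree, then the right subtree, then the node itself. For $0\le i<2^h$, let $S_i$ be the set of nodes that precede the $(i+1)$-th leaf. For $i\ge2^h$, let $S_i$ contain all nodes. The root lies outside $S_i$ whenever $i<2^h$.

**Lemma C.3.** *Suppose that $t_\omega(z)<1/2$ for all $\omega\notin S_i$. Replace any of the vectors $e_\omega$ with $\omega\notin S_i$ by zero. Then every $A_m$ with $m\ge1$ is unchanged near $z$. So is $A_0$, provided that the vector of the $(i+1)$-th leaf is kept.*

*Proof.* The inequalities $t_\omega<1/2$ for $\omega\notin S_i$ hold near $z$, both before and after the replacement. In this range, $\chi_\pm(t_\omega)$ and $\Psi(t_\omega)$ are constant. So $t_\omega$ can matter only through the factor $\Psi(t_\omega+2)$ in $\pi_\omega K_\omega$.

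If $\omega$ has a predecessor $\omega^-$ in post-order, this factor is multiplied by $\chi_+(t_{\omega^-})$. For an internal node, this holds because $\omega^-=\omega1$. For a leaf, $\omega^-$ is the left sibling of the lowest right child on the path from the root to $\omega$, so $\chi_+(t_{\omega^-})$ is a factor of $\pi_\omega$.

This multiplier vanishes when $\omega^-\notin S_i$. Hence only the first node outside $S_i$ can matter. That node is the $(i+1)$-th leaf, and its term appears only in $A_0$. ∎

### C.2 The Bilevel Instances

We first fix a small constant $\gamma\in(0,1)$. We then take the constant $c$ of Theorem 3.3 small in terms of $\gamma$. The constants $C$ in this subsection depend on neither. Recall that $\epsilon\le c\min\{1/\kappa,\Delta,\Delta^{-1/2}\}$.

We use two instances, each with a length scale $r$ and an amplitude $a$:
$$\text{I:}\quad r=\Big(\frac{640\,\epsilon}{\gamma\kappa^2}\Big)^{1/s},\quad a=\gamma\kappa r^{s+1};\qquad\qquad \text{II:}\quad r=\frac{640\,\epsilon}{\gamma\kappa},\quad a=\gamma r^2 .$$
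In both, $r\le1$, $a/r=640\epsilon/\kappa$ and $a\ge\epsilon^2/\kappa^3$.

Let $h$ be the largest integer with $45a2^h\le\Delta$. Since $\epsilon\le c\Delta$, we have $h\ge0$. Since $2^h\le\Delta\kappa^3/\epsilon^2$,
$$\frac ar\,2^{h/4}\le640\Big(\frac{\Delta\epsilon^2}{\kappa}\Big)^{1/4}\le640\sqrt c.\tag{14}$$

**Instance I (lower-level noise).** Let $y=(z,w)$ with $w\in\mathbb R$, and let $x$ have the dimension of $z$. Put $m=\lceil2\log_2\kappa\rceil$. Fix a smooth, compactly supported $\psi$ with $\psi(t)=t$ on $[-1,1]$. Define
$$W_k(z)=aH_k(z/r),\qquad W=\sum_{k<m}W_k,\qquad \psi_k(w)=r\lambda_k\,\psi\Big(\frac{w}{r\lambda_k}\Big),$$
$$E(z,w)=\mu W(z)^2-2\mu\sum_{k<m}\psi_k(w)W_k(z).$$
The two objectives are
$$f(x,y)=\tfrac12\big(w+aA_m(z/r)\big),\qquad g(x,y)=\mu\|z\|^2+\mu w^2-\tfrac12\langle x,z\rangle+E(z,w).$$

We first check Assumption 2.1(a). By Lemma C.1 and (14), $\|\nabla_yf\|\le\frac12+C\sqrt c\le1$. Also
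$$\|\nabla^2f\|\le Car^{-2}2^{-m/2}\le C\gamma r^{s-1}\le1 .$$

We next check Assumption 2.1(b). Since $2^m\le2\kappa^2$, Lemma C.1 gives
$$|W|\le Ca\kappa^2,\qquad \|\nabla W\|\le Ca\sqrt\kappa/r,\qquad \|D^jW\|\le Ca/r^j\quad(2\le j\le s+2).$$
Moreover, $a\kappa^2=640\epsilon\kappa r\le640cr$. Thus $|W|<r$ and $a\kappa^2\le r$. Using $\mu a=\gamma r^{s+1}$ and the Leibniz rule, we get for $2\le j\le s+2$
$$\|D^j(\mu W^2)\|\le C\mu a^2\kappa^2r^{-j}\le C\gamma r^{s+2-j},$$
$$\|D^j(\mu\psi_kW_k)\|\le C\mu a\,2^k(r\lambda_k)^{1-j}=C\gamma r^{s+2-j}\,2^{k(7-3j)/4}.$$
For $3\le j\le s+2$, the last bound is summable in $k$, so $\|D^jg\|\le C\gamma\le1$. For $j=2$, summing over $k<m$ gives
$$\|\nabla^2E\|\le C\gamma r^s\sqrt\kappa\le C\epsilon\kappa^{-3/2}\le\mu .$$
Hence $g$ is $\mu$-strongly convex in $y$, and $\|\nabla^2g\|\le3\mu+\frac12\le1$.

On the strip $|w|<r$, every $\psi_k(w)$ equals $w$, so
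$$g=\mu\|z\|^2-\tfrac12\langle x,z\rangle+\mu\,(w-W(z))^2 .$$
The point $(\kappa x/4,\,W(\kappa x/4))$ lies in this strip and is stationary. It is therefore $y^*(x)$.

Let $g^\circ$ be the function obtained from $g$ by replacing $W_0$ with zero everywhere. Then
$$g-g^\circ=\mu W_0\cdot\big(2W-W_0-2\psi_0(w)\big).$$
The factor in parentheses is $O(r)$ and has gradient $O(1)$. Also $|W_0|\le Ca$ and $\|\nabla W_0\|\le Ca/r$. Thus $\|\nabla(g-g^\circ)\|\le\Sigma:=Cr^{s+1}$ everywhere. With $\sigma=\sigma_g$, the oracle is
$$F=f,\qquad G=g^\circ+\frac\zeta\theta(g-g^\circ),\qquad \zeta\sim{\rm Bernoulli}(\theta),\qquad \theta=\min\{1,(2\Sigma/\sigma)^q\}.\tag{15}$$
It is unbiased, and it is exact if $\theta=1$. If $\theta<1$, its $p$-th central moment is at most
$$\Sigma^p\,\mathbb E|\zeta/\theta-1|^p\le2\Sigma^p\theta^{1-p}\le\sigma^p .$$

**Instance II (upper-level noise).** Let $y=z$, and put
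$$f=\tfrac a2H(z/r),\qquad f^\circ=\tfrac a2A_1(z/r),\qquad g=\mu\|z\|^2-\tfrac12\langle x,z\rangle .$$
By Lemma C.1 and (14), $\|\nabla f\|\le C\sqrt c\le1$ and $\|\nabla^2f\|\le C\gamma\le1$. Also $\|\nabla(f-f^\circ)\|\le\Sigma:=C\epsilon/\kappa$. We use the oracle (15) with the roles of $f$ and $g$ exchanged and with $\sigma=\sigma_f$.

**Common properties.** In both instances,
$$\varphi(x)=\frac a2\,H\Big(\frac{\kappa x}{4r}\Big).$$
Take $x_0=0$ and $\bar y=y^*(0)$, which does not depend on the vectors $e_\omega$. Lemma C.1 gives $\varphi(0)-\inf\varphi\le45a2^h\le\Delta$. So Assumptions 2.1 and 2.2 hold for every choice of unit vectors. By Lemma C.2,
$$t_{\rm root}\Big(\frac{\kappa x}{4r}\Big)<4\quad\Longrightarrow\quad\|\nabla\varphi(x)\|\ge\frac{a\kappa}{160\,r}=4\epsilon.\tag{16}$$
When $\zeta=0$, the response depends on the vectors $e_\omega$ only through the functions $A_k$ with $k\ge1$.

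### C.3 The Proof of Theorem 3.3

Take either instance, and suppose that $N\le2^h/(4\theta)$. Draw the $e_\omega$ independently and uniformly from the unit sphere of $\mathbb R^d$. By adding dummy queries, we may assume that the algorithm makes $N$ rounds of $N$ queries each. Let $i_n$ be the number of rounds among the first $n$ in which $\zeta=1$.

Consider a simulated run with the same seed and the same Bernoulli variables. In round $n$ of this run, the responses are computed with $e_\omega$ replaced by zero for all $\omega\notin S_{i_n}$.

Condition on the seed and the Bernoulli variables. The simulated queries of round $n$ are then functions of $(e_\omega)_{\omega\in S_{i_{n-1}}}$, so they are independent of the other vectors. The same is true of the simulated output, which we treat as round $n+1$.

Associate the point $z/r$ with each query, and the point $\kappa\hat x/(4r)$ with the output. For such a point in round $n$ and any $\omega\notin S_{i_{n-1}}$, we have $\mathbb E\,t_\omega^2\le400/d$. Hence $\mathbb P(t_\omega\ge1/2)\le1600/d$. Choose $d\ge6400(N^2+1)2^{h+1}$. By a union bound, with probability at least $3/4$ all these values $t_\omega$ are below $1/2$.

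On this event, the real and simulated runs coincide. To see this, suppose that they agree before round $n$, so that they make the same queries in round $n$. Apply Lemma C.3 with $i=i_{n-1}$.

- If $\zeta=0$, then $i_n=i$, and the responses involve only the functions $A_k$ with $k\ge1$. These are unchanged near the queried points.
- If $\zeta=1$, then $i_n=i+1$, so the simulation keeps the vector of the $(i+1)$-th leaf. All the functions $A_k$ are then unchanged near the queried points.

In both cases the responses agree, which completes the induction.

By Markov's inequality, $\mathbb P(i_N\ge2^h)\le N\theta/2^h\le1/4$. So with probability at least $1/2$, the above event occurs and the root lies outside $S_{i_N}$. In that case, (16) gives $\|\nabla\varphi(\hat x)\|\ge4\epsilon$. Averaging over the vectors $e_\omega$, some fixed choice of them has $\mathbb E\|\nabla\varphi(\hat x)\|\ge2\epsilon$.

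Finally, the choices of $h$ and $\theta$ give
$$\frac{2^h}{4\theta}\ge\frac{\Delta}{360\,a}\Big(\frac{\sigma}{2\Sigma}\Big)^q .$$
The right side is $\Omega(N_g)$ for Instance I and $\Omega(N_f)$ for Instance II. Using the instance with the larger bound proves the theorem. ∎

## Appendix D. Discussion on the Closest Work

- **Smoothness in $y$ and joint smoothness.** Pan and Yang [19] and Wu et al. [21] prove $\Theta(\epsilon^{-4-2/s})$ for $p=2$ when higher derivatives are controlled in $y$. Theorem 3.1 does not contradict their lower bounds. The hard instance of [19] has third derivatives in $x$ of order $\epsilon^{1/s-1}$, so it violates Assumption 2.1 for $s\ge2$. Both of their methods draw a full new batch for each finite difference. Joint smoothness lets us transport these estimates as $x$ moves.
- **The case $p=2$, $s=1$.** Zhang et al. [23] obtain both terms of (3) in this case up to logarithmic factors, for a wider range of $\epsilon$ than Theorem 3.3. One version of [19] also announces the logarithm-free rate $\Theta(\kappa^{11}\epsilon^{-6})$. We have not examined that proof, and we claim no priority for this case.
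- **Ingredients of the upper bound.** Recursion (4) is a form of the multi-extrapolated momentum of [11, 12]. Normalization as a remedy for heavy tails is analyzed in [13, 17]. Refreshing $\nabla f$ on a slower schedule than $\nabla g$ is due to [23]. Our contribution is to normalize all three variables and transport the gradients at the difference nodes. This makes the sampling cost proportional to the distance traveled.
- **Ingredients of the lower bound.** Zero-chains, random directions, radial compression and Bernoulli masking come from [3, 1]. The amplifying quadratic, with $y^*$ proportional to $\kappa x$, is used in [4, 16]. Hiding a bounded part of a chain behind a scalar lower variable is due to [19, 21]. A recursive hierarchy of chains with radial penalties appears in [23], where it loses a power of $\log\kappa$. Our binary tree avoids that loss through the additive recursion for $M_k$, and it covers every $s$ and $p$ with one construction.
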